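# Tailing off and the role of near-optimal vertices in disjunctive cutting plane procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cutting plane procedures for bounded mixed-integer linear programs whose cuts all come from single-variable disjunctions violated by γ-optimal points of the current LP-relaxation. For every problem with two integer variables that satisfies a proximity condition, we bound the progress of all such procedures, provided that γ is at most half the integrality gap. After $k$ rounds the improvement is at most a term logarithmic in $k$ plus a term proportional to $(\gamma k)^{1/3}$, however many cuts a round contains. For any number of integer variables, we show that the algorithm of Owen and Mehrotra, run with a suitable norm and with γ at most half the optimality tolerance, stops after $O(1/\gamma)$ iterations. The constant depends on the problem and the tolerances. A family of triangles in $[0,M]^2$ shows that the lower bounds on the number of rounds are sharp. For $\gamma\le 1/8$, closing half of the gap takes $\Theta(M^2/\gamma)$ rounds until γ becomes exponentially small in $M$, and $2^{\Theta(M)}$ rounds for all smaller γ.

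**Key words.** mixed integer programming – disjunctive cuts – tailing off – iteration complexity

## 1. Introduction

Much is now known about whether disjunctive cuts converge for problems with general-integer variables. For binary variables, Balas, Ceria and Cornuéjols [2] gave a finite algorithm that cuts off the current optimal vertex at each step. Owen and Mehrotra [10] showed that deepest cuts at the optimal vertex can stall once general-integer variables are present. They restored convergence by cutting at every vertex whose objective value is within γ of the LP optimum. Their convexification theorem was extended by Del Pia and Weismantel [7] and by Averkov [1], and Chen, Küçükyavuz and Sen [6] obtained finite convergence from disjunctions with many terms.

The argument in [10] gives no rate, and it leaves three questions to experiment. How does performance depend on γ? How does the objective value tail off when only the optimal vertex is used? Can cuts at near-optimal vertices take the place of branching?

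Two lines of later work bear on these questions. The first concerns cutting plane proofs, in which a cut may be placed anywhere. Basu, Conforti, Di Summa and Jiang [3] gave particular instances on which proofs from variable disjunctions are infinite, or exponentially long in the input size. For general split disjunctions and pure integer programs, Bhardwaj and Narayanan proved that the rank is polynomial [4]. They also gave a split-cut algorithm that always cuts an optimal vertex, for a fixed number of integer variables and an integral objective on those variables [5]. None of these results measures the effect of γ. The second line concerns tailing off. Kazachkov, Le Bodic and Sankaranarayanan [9] fitted a logarithmic curve to the bounds obtained from rounds of Gomory cuts. Logarithmic growth serves as an assumption in the abstract branch-and-cut models of [8,9].

In this paper we derive a logarithmic bound from the geometry of variable disjunctions, and we determine how γ changes it. Sect. 2 defines the procedures considered. In Sect. 3 we bound their progress on every problem that has two integer variables, any number of continuous variables, and satisfies a proximity condition. Let $G$ be the integrality gap, $H$ the range of the objective, and $W$ the smaller of the ranges of the two integer variables within the gap. For $\gamma\le G/2$, closing half of the gap takes
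$$\Omega\big(\min\{\,W^2G/\gamma,\ (G/H)\,2^{bW}\}\big)$$
rounds, where $b>0$ is an absolute constant. A branching tree with $O(W)$ leaves closes all of it.

In Sect. 4 we prove an iteration bound proportional to $1/\gamma$ for the algorithm of [10], in any dimension, for a suitable norm and small γ. We then show on a two-variable example that the first term above is sharp up to a constant factor, and the second up to a constant factor in the exponent. Cuts from general split disjunctions are outside the scope of these results.

## 2. Variable disjunctions and γ-runs

We consider the problem
$$\text{minimize } c^Tx \quad\text{subject to}\quad x\in F=\{x\in K\mid x_1,\dots,x_p\in\mathbb Z\}, \tag{MILP}$$
where $K\subseteq\mathbb R^n$ is a nonempty polytope. We write $x_I=(x_1,\dots,x_p)$ and assume that $x_I\in[0,M]^p$ on $K$, with $M\ge1$. The Euclidean norm is denoted by $|\cdot|$. Put
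$$z^0=\min_{x\in K}c^Tx,\qquad H=\max_{x\in K}c^Tx-z^0 .$$
If $F\neq\emptyset$, let $z^*$ be the optimal value of MILP and let $G=z^*-z^0$.

For $j\le p$ and $\beta\in\mathbb Z$, the set $D^j_\beta=\{x\mid \beta<x_j<\beta+1\}$ is called a *strip*. It contains no point of $F$. For a polytope $S$ let
$$\mathcal P^j_\beta(S)=\operatorname{conv}(S\setminus D^j_\beta).$$
For $\gamma\ge0$, a point of $S$ is *γ-optimal* if its objective value exceeds the minimum over $S$ by at most γ. A strip is *active* for $S$ if it contains a γ-optimal point of $S$.

A *γ-run* is a sequence of polytopes $S^0=K,S^1,S^2,\dots$ such that
$$K\ \supseteq\ S^{k+1}\ \supseteq\ S^k\cap\bigcap\big\{\mathcal P^j_\beta(S^k)\ \big|\ D^j_\beta\text{ is active for }S^k\big\}. \tag{1}$$
The passage from $S^k$ to $S^{k+1}$ is a *round*, and $z^k$ is the minimum of $c^Tx$ over $S^k$. Every $S^k$ contains $\operatorname{conv}(F)$.

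A round may thus add any number of cuts from the active strips, chosen by any rule, and it may permanently discard earlier cuts. The case $\gamma=0$ includes the usual loop with unstrengthened lift-and-project cuts, even if all alternative optima are used.

Two special rounds will be needed. A *complete round* intersects $S^k$ with $\mathcal P^j_\beta(S^k)$ for every strip that contains a γ-optimal vertex.

A *deepest-cut round* is the one used in [10], and it depends on a norm $\|\cdot\|$. For every γ-optimal vertex $y$ and every strip $D^j_\beta$ containing $y$, it finds the point $\hat y\in\mathcal P^j_\beta(S^k)$ nearest to $y$. It then adds the cut $g^Tx\ge g^T\hat y$, where $g$ is the gradient of $\|x-y\|$ at $\hat y$. (We use only norms induced by inner products.) By convexity of the norm, this cut removes every $x$ with $\|x-y\|<\|\hat y-y\|$. If some set $\mathcal P^j_\beta(S^k)$ used in the round is empty, we put $S^{k+1}=\emptyset$.

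## 3. Tailing off

In this section we bound the progress of an arbitrary γ-run. We first prove an estimate, valid for any $p$, for problems whose relevant part is long compared with its intersection with any one strip. We then show that this shape arises automatically when $p=2$.

### 3.1. A one-dimensional estimate

Fix $\gamma\ge0$, a level $\ell$, and numbers $\eta>0$ and $w\ge34$. Throughout this subsection, $U\subseteq K$ is a compact convex set and $\tau:\mathbb R^n\to\mathbb R$ is an affine function with the following properties.

(a) $U$ contains every $x\in K$ with $c^Tx\le \ell+\eta+\gamma$.

(b) If $x,y\in U$ lie in a common strip, then $|\tau(x)-\tau(y)|<1$.

(c) The images under τ of $\{x\in U\mid c^Tx\le\ell\}$ and of $U\cap\operatorname{conv}(F)$ both contain $[-w,w]$.

Given a γ-run, define
$$f_k(s)=\min\{c^Tx\mid x\in S^k\cap U,\ \tau(x)=s\},\qquad s\in[-w,w].$$
By (c), each $f_k$ is a finite convex function, $f_0\le\ell$, and $z^k\le f_k\le \ell+H$.

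**Lemma 1.** *Let $|s|\le w-1$.*

*(i) $f_{k+1}(s)\le\frac12\big(f_k(s-1)+f_k(s+1)\big)$.*

*(ii) If $z^k\le\ell+\eta$ and $f_{k+1}(s)>f_k(s)$, then $f_k(\bar s)\le z^k+\gamma$ for some $\bar s$ with $|\bar s-s|<1$.*

*Proof.* Let $y^-$ and $y^+$ attain $f_k(s-1)$ and $f_k(s+1)$, and let $y$ be their midpoint. Then $y\in S^k\cap U$ and $\tau(y)=s$. By (b), a strip that contains $y$ contains neither $y^-$ nor $y^+$. Hence $y$ belongs to every $\mathcal P^j_\beta(S^k)$, and so $y\in S^{k+1}$. This proves (i).

For (ii), let $x$ attain $f_k(s)$. Since $x\notin S^{k+1}$, it lies in an active strip. That strip contains a γ-optimal point $\bar x$ of $S^k$, and $\bar x\in U$ by (a). By (b), we may take $\bar s=\tau(\bar x)$. □

Part (i) says that a round achieves at most one step of the discrete heat equation. On second differences, this step is a mass-splitting move of the kind studied in the overhang problem [11]. Part (ii) says that the step is taken only near the minimum of $f_k$, where a convex function is comparatively flat. The next proof combines the two facts by the standard device of a comparison function.

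**Theorem 1.** *Assume (a)–(c) with $w\ge34$, and let*
$$v=\frac{8\gamma}{w^2}+H\,2^{-w/14}.$$
*Then every γ-run satisfies $z^k\le\ell+kv$ for all $k$ with $kv\le\eta$.*

*Proof.* Define
$$Q(s)=\frac{8\gamma s^2}{w^2},\qquad E(s)=H\,2^{(|s|+7-w)/7},\qquad \Phi=Q+E,$$
and let $v'=8\gamma/w^2+\frac12H2^{-w/14}$. We show by induction that, whenever $kv\le\eta$,
$$f_k(s)\le\ell+kv'+\Phi(s)\qquad\text{for all } s\in[-w,w]. \tag{2}$$
Since $w\ge28$, we have $\Phi(0)=2H2^{-w/7}\le\frac12H2^{-w/14}$. For $k\ge1$, inequality (2) at $s=0$ therefore gives $z^k\le\ell+kv$. For $k=0$, both (2) and $z^0\le\ell$ follow from $f_0\le\ell$.

Suppose that (2) holds for $k$ and that $(k+1)v\le\eta$. Then $z^k\le\ell+\eta$. Put $g=f_k-\ell-kv'$, so that $g$ is convex and $g\le\Phi$. There are three ranges of $s$ to consider.

First let $|s|>w-7$. Then $\Phi(s)\ge H$, and (2) for $k+1$ follows from $f_{k+1}\le\ell+H$.

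Next let $|s|\le w/2$. Then $E(s)\le 2H2^{-w/14}$, and
$$\tfrac12\big(\Phi(s-1)+\Phi(s+1)\big)\le\Phi(s)+\frac{8\gamma}{w^2}+(2^{1/7}-1)E(s)\le\Phi(s)+v'.$$
Lemma 1(i) now gives (2) for $k+1$.

Finally let $w/2<|s|\le w-7$. We may assume that $f_{k+1}(s)>f_k(s)$, and we take $\bar s$ from Lemma 1(ii). Since $Q(s)\ge2\gamma$ and $E(s)\ge2E(0)$,
$$g(\bar s)\le g(0)+\gamma\le\Phi(0)+\gamma\le\tfrac12\Phi(s).$$
Since $|s|\ge17$, we have $(|s|+7)^2\le2s^2$, and hence $g(s\pm7)\le\Phi(s\pm7)\le2\Phi(s)$. For either sign we can write $s\pm1=(1-\mu)\bar s+\mu(s\pm7)$ with $0<\mu<\frac14$. By convexity,
$$g(s\pm1)\le\tfrac12(1-\mu)\Phi(s)+2\mu\Phi(s)\le\Phi(s).$$
Lemma 1(i) again gives (2) for $k+1$. □

### 3.2. Problems with two integer variables

Now let $p=2$, with any number of continuous variables. Assume that $F\ne\emptyset$ and $G>0$. Define the polygon
$$L=\{x_I\mid x\in K,\ c^Tx\le z^*\},$$
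and let $W$ be the smaller of the lengths of its two coordinate projections. We use the following proximity condition.

**(C)** Every point of $L$ is within Euclidean distance 1 of $\operatorname{conv}\{x_I\mid x\in F\}$.

Condition (C) holds whenever the projection of $K$ onto the integer variables has integral vertices. An example is a problem with integral bounds on $x_I$ in which all other constraints can be met by the continuous variables, at some cost, for every $x_I$ within the bounds. The main result of this section is the following.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Suppose that $p=2$, $F\neq\emptyset$, $G>0$, $W\ge1$, and that (C) holds. If $0\le\gamma\le G/2$, then every γ-run satisfies, for all $k\ge1$,*
$$\frac{z^k-z^0}{G}\ \le\ C_0\left[\frac{\log_2(8kWH/G)}{W}+\Big(\frac{k\gamma}{GW^2}\Big)^{1/3}\right].$$

*Proof.* Let
$$t=\max\left\{\frac{280\log_2(8kWH/G)}{W},\ 19\Big(\frac{k\gamma}{GW^2}\Big)^{1/3}\right\}.$$
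We prove that $z^k-z^0\le4tG$. Since $z^k\le z^*$, we may assume that $t\le\frac14$. Since $H\ge G$, we have $tW\ge840$.

We first show that $L$ is thin, by a classical inradius estimate. Let $x^0$ be optimal over $K$. An interior point of $L$ is a convex combination of $x^0_I$ and a point of $L$, with positive weight on $x^0_I$. It is therefore the projection of a point of $K$ with value less than $z^*$, and so it is not integral. Consequently $L$ contains no disc of radius greater than $1/\sqrt2$.

Let $q,q'\in L$ realize the diameter $d$ of $L$. Suppose that a point of $L$ is at distance $h$ from the line through $q$ and $q'$. The triangle formed by the three points has area $dh/2$ and perimeter at most $3d$, so its inradius is at least $h/3$. Thus $h\le3/\sqrt2<5/2$.

Let $e=(q'-q)/d$ and let $e'$ be a unit vector orthogonal to $e$. The difference of two points of $L$ has the form $\alpha e+\alpha'e'$ with $|\alpha|\le d$ and $|\alpha'|<5$. Hence
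$$d\,|e_j|\ge W-5\qquad(j=1,2). \tag{3}$$

We apply Theorem 1 with $\ell=z^0+tG$, $\eta=tG$, $w=tW/20\ge42$, and
$$U=\{x\in K\mid \operatorname{dist}(x_I,L)\le1\},\qquad \tau(x)=\frac{W-5}{8d}\,e^Tx_I+\tau_0,$$
where $\tau_0$ is chosen below.

Property (a) holds because $\ell+\eta+\gamma\le z^*$.

For (b), let $x,y\in U\cap D^j_\beta$, and write $x_I-y_I=\alpha e+\alpha'e'$. Here $|\alpha'|<7$ and $|x_j-y_j|<1$, so $|\alpha||e_j|<8$. By (3), $|\tau(x)-\tau(y)|<1$.

For (c), choose $y,y'\in K$ with values at most $z^*$ that project to $q$ and $q'$. The points $x^0+t(y-x^0)$ and $x^0+t(y'-x^0)$ lie in $U$ and have values at most $\ell$. Choose $\tau_0$ so that τ takes the values $\pm t(W-5)/16$ at these two points. By (C), the projection of each is within distance 1 of the projection of a point of $\operatorname{conv}(F)$, and that point lies in $U$. Since $W\le d$, passing to it changes τ by at most $\frac18$. As $t(W-5)/16-\frac18\ge w$, property (c) follows.

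By the choice of $t$,
$$kv=\frac{3200\,k\gamma}{t^2W^2}+kH\,2^{-tW/280}\le\frac{3200}{19^3}\,tG+\frac{G}{8W}\le tG=\eta .$$
Theorem 1 gives $z^k\le z^0+2tG$. □

**Corollary 1.** *There is an absolute constant $b>0$ such that, under the hypotheses of Theorem 2, every γ-run needs at least*
$$b\,\min\Big\{\frac{W^2G}{\gamma},\ \frac GH\,2^{bW}\Big\}$$
*rounds to close half of the gap. (The first term is infinite if $\gamma=0$.) In contrast, a tree of variable branchings with at most $2W+4$ leaves proves the bound $z^*$.*

*Proof.* If $z^k-z^0\ge G/2$, then one of the two terms in brackets in Theorem 2 is at least $1/(4C_0)$. Solving for $k$ gives the first statement, once the factor $8W$ is absorbed by decreasing $b$.

For the second statement, let the projection of $L$ onto coordinate $j$ have length $W$. Branch on $x_j$ to obtain one node for each of the at most $W+1$ integers in this projection, and two outer nodes. The outer nodes contain no point of value at most $z^*$. In a node where $x_j$ is fixed, the points of value less than $z^*$ have their other integer coordinate in an interval that contains no integer. One more branching removes them. □

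No tie in the objective is assumed here, whereas the stalling example in [10] has two fractional vertices of equal value.

Condition (C) cannot be omitted. Let $K$ be the segment from $(0,\frac12)$ to $(M,M)$, with $M$ an integer, and minimize $x_1$. Then $W=M-\frac12$ and $G=H=M$. Complete rounds with $\gamma=0$ add $x_2\ge1$, $x_1\ge1$, $x_2\ge2$, and so on, and they solve the problem in fewer than $2M$ rounds.

## 4. Cutting at near-optimal vertices

The previous section limits what a given γ can achieve. This section shows what it does achieve, in two parts. We first bound the number of iterations of the algorithm of [10] for an arbitrary bounded MILP. We then give an example on which both terms of Corollary 1 are attained.

### 4.1. An iteration bound

Let $R=M\sqrt p$. After scaling the continuous variables, we may assume that $|x-o|\le R$ for all $x\in K$, for some point $o$. For $\gamma>0$, define the norm
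$$\|x\|_\gamma=\Big((c^Tx)^2+\frac{\gamma^2}{R^2}\,|x|^2\Big)^{1/2}.$$
For $0<\delta\le\frac12$, call a point *δ-integral* if each of its first $p$ coordinates is at distance less than δ from an integer.

The proof below obtains cuts by shifting the tangent planes of a quadratic function. Bhardwaj and Narayanan [4] shift tangents of a convex function in the same way to bound split rank. Here the curvature is tied to γ, so that only γ-optimal vertices are needed, and the tangent cut is compared with the deepest cut.

**Theorem 3.** *Let $\gamma>0$ and $0<\delta\le\frac12$. Suppose that $S^k\neq\emptyset$ and that none of $S^0,\dots,S^{k-1}$ has a γ-optimal vertex that is δ-integral.*

*(i) If all rounds are complete, then*
$$z^k\ge z^0-\frac\gamma2+\frac{k\gamma\delta^2}{4pM^2}.$$

*(ii) If all rounds are deepest-cut rounds for the norm $\|\cdot\|_\gamma$, then*
$$z^k\ge z^0-\frac\gamma2+\frac{k\gamma\delta^4}{128\,p^2M^4}.$$

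*Proof.* Let $\lambda=\gamma/(2R^2)$ and $\psi(x)=c^Tx-\lambda|x-o|^2$. Let $m_i$ be the minimum of ψ over $S^i$. Then $z^i-\gamma/2\le m_i\le z^i$. It is therefore enough to show, for $i<k$, that $m_{i+1}-m_i$ is at least $\lambda\delta^2/2$ in case (i) and at least $\lambda\delta^4/(64R^2)$ in case (ii).

Suppose instead that for some $x\in S^{i+1}$ the number $\theta=\psi(x)-m_i$ is smaller than the stated amount. In both cases $\theta<\lambda\delta^2/2$. Write $x=\sum_y\mu_y\,y$ as a convex combination of vertices of $S^i$. Then
$$\psi(x)=\sum_y\mu_y\big(\psi(y)+\lambda|y-x|^2\big).$$
Hence some vertex $y$ satisfies
$$\big(\psi(y)-m_i\big)+\lambda|y-x|^2\le\theta, \tag{4}$$
and both terms on the left are nonnegative.

This vertex is γ-optimal, because $c^Ty\le m_i+\theta+\lambda R^2\le z^i+\gamma$. By hypothesis it has a coordinate $y_j$, with $j\le p$, at distance at least δ from $\mathbb Z$. Let $P=\mathcal P^j_{\lfloor y_j\rfloor}(S^i)$. The function
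$$T(u)=\psi(u)+\lambda|u-y|^2$$
is affine, with gradient $c-2\lambda(y-o)$. Every point of $S^i$ outside the strip is at distance at least δ from $y$. Therefore
$$T(u)\ge m_i+\lambda\delta^2\qquad\text{for all }u\in P. \tag{5}$$

In case (i) we have $x\in P$. But (4) gives $T(x)\le m_i+2\theta<m_i+\lambda\delta^2$, which contradicts (5).

In case (ii), inequality (4) gives $|x-y|<\delta^2/(8R)$ and $0\le\psi(x)-\psi(y)\le\theta$. Thus $|c^T(x-y)|\le\theta+2\lambda R|x-y|$. Since $\gamma/R=2\lambda R$,
$$\|x-y\|_\gamma\le\theta+4\lambda R|x-y|<\theta+\tfrac12\lambda\delta^2 .$$
For $u\in P$, on the other hand, (4) and (5) give
$$\lambda\delta^2-\theta\le T(u)-T(y)\le|c^T(u-y)|+2\lambda R|u-y|\le\sqrt2\,\|u-y\|_\gamma .$$
Since $\theta\le\lambda\delta^2/256$, the point $x$ is strictly closer to $y$ than any point of $P$ is. The deepest cut at $y$ therefore removes $x$, which contradicts $x\in S^{i+1}$. □

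The algorithm of [10] performs deepest-cut rounds and has two further parameters, $\varepsilon>0$ and $\bar\varepsilon\in(0,\frac12]$. Before each round it takes every $\bar\varepsilon$-integral γ-optimal vertex, rounds the integer coordinates, and reoptimizes the continuous ones. It stops if this gives a feasible point of value less than $z^k+\varepsilon$, or if it detects infeasibility.

Call $\delta\in(0,\bar\varepsilon]$ a *rounding radius* if, for every δ-integral $x\in K$, there is a point $y\in F$ such that $y_I$ is the integer vector nearest to $x_I$ and $c^Ty<c^Tx+\varepsilon/2$. A rounding radius always exists. Otherwise a sequence of counterexamples with $\delta\to0$ would have a limit point in $F$, and that point would serve as $y$ for all terms close to it.

**Corollary 2.** *Let $0<\gamma\le\varepsilon/2$ and let δ be a rounding radius. With the norm $\|\cdot\|_\gamma$, the algorithm of [10] stops after at most*
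$$2+\frac{128\,p^2M^4}{\delta^4}\Big(\frac G\gamma+\frac12\Big)$$
*iterations. If $F=\emptyset$, the same bound holds with $H$ in place of $G$.*

*Proof.* A δ-integral γ-optimal vertex of $S^k$ yields a feasible point of value less than $z^k+\gamma+\varepsilon/2\le z^k+\varepsilon$, and the algorithm stops. Until this happens or the relaxation becomes empty, Theorem 3(ii) applies. Moreover $z^k-z^0\le G$ if $F\ne\emptyset$, and $z^k-z^0\le H$ in any case. □

The number of constraints and the number of continuous variables do not appear in this bound, although the rounding radius depends on the data.

### 4.2. Geometrical example

Let $a\ge11$ be an integer with $a\equiv2\pmod3$, and let $M=2a-1$. Consider the pure integer program given by
$$K=\operatorname{conv}\{(0,0),\ (M,M),\ (a,a+\tfrac12)\},\qquad c=(1,-1).$$
The integer points of $K$ lie on the diagonal. Thus $z^0=-\frac12$, $z^*=0$, $G=H=\frac12$ and $W=M$, and (C) holds. Let $N(\gamma)$ be the least $k$ for which some γ-run has $z^k\ge-\frac14$.

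We first construct a run that uses only the optimal vertex. Its cuts are deliberately weaker than the deepest ones, so that near ties between the two sides of the optimum are avoided.

**Lemma 2.** $N(0)\le2^{O(M)}$.

*Proof.* Write $\omega(x)=x_2-x_1=-c^Tx$. Along the upper boundary of any relaxation, ω is a concave function of $x_1$. It vanishes at $0$ and $M$ and lies below the corresponding function for $K$. Its slopes are therefore at most $\sigma=1/(2a-2)\le\frac1{20}$ in absolute value.

Define lines $\Lambda_{2i}=\{x_1=i\}$ and $\Lambda_{2i-1}=\{x_2=i\}$. For $r=0,\dots,2M-1$, let the *node* $P^r$ be the point where the upper boundary meets $\Lambda_r$. While the LP value is negative, the inner nodes have $0<\omega\le\frac12$. The nodes therefore occur in the order of their indices, and an inner node $P^r$ is the only node in the strip bounded by $\Lambda_{r-1}$ and $\Lambda_{r+1}$. The values of consecutive nodes differ by at most σ.

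The *height* of a node is its objective value minus the current LP value. Each relaxation in our run will be the convex hull of its nodes and will have a unique optimal node. This is true of $K$. By concavity, heights increase strictly as we move away from the optimal node. We stop as soon as the LP value is at least $-\frac14$.

*One round.* Let $P^r$ be optimal, and let its neighbors have heights $A>B>0$. We verify below that these two heights are never equal. Both neighbors have $\frac15\le\omega\le\frac12$, so their distances from $\Lambda_r$ lie in $[\frac15,\frac45]$. The chord joining them therefore meets $\Lambda_r$ at height at least $B+(A-B)/5$. Choose
$$u\in\Big[\frac{A-B}{20},\ \frac{A-B}{10}\Big], \tag{6}$$
and *move* $P^r$ along $\Lambda_r$ to height $B+u$. This is done by adding the two cuts that pass through the new point and one of its neighbors. They remove only points beyond the chord, so they are valid for the disjunction whose strip contains $P^r$.

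The lower neighbor becomes the unique optimal node. The moved node now has height $u$, and every other height decreases by $B$. The indices of the nodes moved so far form an interval that contains $2a$. The optimal index lies in this interval or next to it.

*Choice of $u$.* We maintain two properties.

1. If a node has been moved and is not optimal, then the next node away from the optimum has at least twice its height.
2. If two nodes lie on opposite sides of the optimum and at least one has been moved, then the larger of their heights is at least $\sqrt2$ times the smaller.

Subtracting $B$ from two heights only increases the ratio of the larger to the smaller. It is thus enough to check the node just moved. Property 1 follows from (6), since the next node has height $A-B$.

Property 2 requires that $u\notin(h/\sqrt2,\sqrt2h)$ for the new height $h$ of each node on the other side of the new optimum. We may assume that the new optimum has $\omega>\frac14$, since otherwise the run ends. On that side the moved nodes come first.

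The second unmoved node on that side has height greater than $\sigma/7$. Indeed, if it has $\omega<\frac15$, its height exceeds $\frac1{20}$. Otherwise it lies on an edge of $K$ at horizontal distance at least $\frac15$ from the first unmoved node, so its height is at least $1/(10a)>\sigma/7$. Since $u\le\sigma/10$, this node and all later ones impose no restriction.

By Property 1, the remaining forbidden intervals are pairwise disjoint. They are open, and the endpoints of each have ratio 2. They cannot cover the closed interval (6), whose endpoints also have ratio 2. A suitable $u$ therefore exists.

Now consider two unmoved inner nodes on opposite sides of the optimum. The value of ω at the left node is a fraction with denominator $2a$ or $2a+1$. At the right node the denominator is $2a-2$ or $2a-3$. Since $a\equiv2\pmod3$, a left denominator and a right denominator have greatest common divisor at most 2. Both values lie in $(0,\frac12)$, so they are distinct and differ by at least $(2a+1)^{-2}$. Together with Property 2, this shows that the neighbors of the optimum always have different heights.

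*Counting rounds.* A *stretch* for a pair $r<r'$ is a sequence of consecutive rounds that moves only nodes strictly between $P^r$ and $P^{r'}$, where all nodes strictly between them have been moved before the stretch begins.

Consider a nonempty stretch. By symmetry, assume that $P^r$ and $P^{r'}$ have heights $h$ and $h+\Delta$ at its start, with $\Delta>0$. Whenever $P^{r'-1}$ is moved, its left neighbor has value at most $c^TP^r$. Hence $A-B\ge\Delta$, and the value of $P^{r'-1}$ increases by at least $\Delta/20$. This node can be optimal only while its value is at most $c^TP^r$. It is therefore moved at most $1+20h/\Delta$ times. These moves divide the other rounds into stretches for the pair $r<r'-1$.

Let $T(m)$ be the greatest length of a stretch that has $m$ inner nodes and at least one previously moved end node. Property 2 gives $1+20h/\Delta<50$ for such a stretch. Thus $T(0)=0$ and $T(m)\le49+50\,T(m-1)$, so $T(m)<50^m$.

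If neither end node has been moved, then $1+20h/\Delta=O(M^2)$, and the stretch has length $O(M^2\,50^{2M})$. At most $2M$ rounds move a node for the first time, and they divide the remaining rounds into stretches. The run therefore has $2^{O(M)}$ rounds. □

**Theorem 4.** *There is an absolute constant $b'>0$ such that, for the example above with $M$ sufficiently large,*
$$N(\gamma)=\begin{cases}\Theta(M^2/\gamma)&\text{if } 2^{-b'M}\le\gamma\le\frac18,\\[2pt] 2^{\Theta(M)}&\text{if } 0\le\gamma\le2^{-b'M}.\end{cases}$$
*In the first range, this order is attained by deepest-cut rounds for the Euclidean norm.*

*Proof.* Corollary 1 gives $N(\gamma)\ge b\min\{M^2/(2\gamma),\,2^{bM}\}$. With $b'=b/2$, this yields both lower bounds for large $M$. Every 0-run is a γ-run, so Lemma 2 gives the upper bound in the second range.

Let $0<\gamma\le\frac18$. While $z^k<-\frac14$, every γ-optimal point has $\frac18<x_2-x_1\le\frac12$, and so it is not $\frac1{16}$-integral. By Theorem 3(i), $O(M^2/\gamma)$ complete rounds suffice.

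It remains to show that Euclidean deepest-cut rounds are complete in this example. The lower boundary of every relaxation $S$ is the diagonal segment, whose endpoints are integral. For a strip containing a vertex $y$, the set $\mathcal P^j_\beta(S)$ is thus obtained from $S$ by a single cut, along the chord of the upper boundary across the strip. All edges of that boundary make an angle of less than $45^\circ$ with the diagonal. Hence the perpendicular from $y$ meets the chord in its relative interior, and the deepest cut at $y$ is the cut along the chord. □

Each of these deepest-cut rounds adds at most $2M$ distinct cuts. With $\gamma=\frac18$, therefore, $O(M^3)$ cuts close half of the gap. With $\gamma=0$, every choice of cuts from variable disjunctions needs $2^{\Omega(M)}$ rounds. Since the example has encoding length $O(\log M)$, this number is doubly exponential in the size of the input.

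## 5. Conclusions

We have studied how the choice of γ governs cutting plane procedures based on variable disjunctions. For two integer variables under condition (C), cuts at optimal points improve the bound at most logarithmically in the number of rounds. No rule for selecting cuts from the violated disjunctions avoids this.

Near-optimal vertices do avoid it. For every bounded MILP, and for γ at most half the optimality tolerance, the algorithm of [10] with a suitable norm needs a number of iterations at most proportional to $1/\gamma$. The example of Sect. 4.2 shows that this dependence cannot be improved until γ is exponentially small.

The proposal of Owen and Mehrotra can thus save an exponential number of rounds. It does not match branching on the problems of Sect. 3.2. When $H/G$ is polynomial in $W$ and $\gamma\le G/2$, these need $\Omega(W^2)$ rounds, while a tree with $O(W)$ leaves suffices.

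The results have three main limitations. The constants in Sect. 3 are large, so the statements are asymptotic. For $p\ge3$, our lower bound applies only under the geometric hypotheses of Theorem 1. Finally, strengthened cuts and general split cuts are not covered, and a single split on $x_2-x_1$ solves our example. It remains open whether a comparable bound explains the tailing off observed for Gomory cuts in [9].

## References

1. Averkov, G. (2011): On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526
2. Balas, E., Ceria, S., Cornuéjols, G. (1993): A lift-and-project cutting plane algorithm for mixed 0-1 programs. Math. Program. **58**, 295–324
3. Basu, A., Conforti, M., Di Summa, M., Jiang, H. (2020): Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023
4. Bhardwaj, A., Narayanan, V. (2026): A polynomial bound on split rank. arXiv:2611.16231
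5. Bhardwaj, A., Narayanan, V. (2026): Split cuts in fixed integer dimensions. arXiv:2611.02169
6. Chen, B., Küçükyavuz, S., Sen, S. (2011): Finite disjunctive programming characterizations for general mixed-integer linear programs. Oper. Res. **59**, 202–210
7. Del Pia, A., Weismantel, R. (2012): On convergence in mixed integer programming. Math. Program. **135**, 397–412
8. Jiang, H. (2026): Sharp logarithmic thresholds for cut schedules in an abstract branch-and-cut model. arXiv:2607.06343
9. Kazachkov, A.M., Le Bodic, P., Sankaranarayanan, S. (2021): An abstract model for branch and cut. arXiv:2111.09907
10. Owen, J.H., Mehrotra, S. (2001): A disjunctive cutting plane procedure for general mixed-integer linear programs. Math. Program. **89**, 437–448
11. Paterson, M., Peres, Y., Thorup, M., Winkler, P., Zwick, U. (2009): Maximum overhang. Amer. Math. Monthly **116**, 763–787
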